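# Time-Varying Shortest Paths with Speedups or Bounded Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider cheapest paths under a deadline $T$ in networks with positive, piecewise linear transit times. Waiting may be bounded or forbidden, a later departure may give an earlier arrival, and an arc may be sped up at extra cost. In general, even feasibility is strongly NP-hard. We show that this hardness requires almost rigid timing. Call a network $\delta$-flexible if, on every arc, the permitted speedup and the waiting bound at the head add up to at least a fraction $\delta$ of the transit time. In such a network, earliest arrival times can be computed exactly with $\tilde O(mK/\delta)$ arithmetic operations. Here at most $m$ arcs are available at any instant, the data change at $K$ instants, and $T$ enters only logarithmically. Suppose also that the cost of each piece is linear and positive, or zero, that speedup charges are convex and piecewise linear, and that the speedup required for flexibility at most doubles the cost. Then a feasible path within a factor $1+\varepsilon$ of the minimum cost can be found, in compressed form, in time polynomial in the input length, $1/\delta$, and $1/\varepsilon$. Under the Strong Exponential Time Hypothesis, the bound $mK/\delta$ admits no polynomial improvement. When $\delta$ is positive but arbitrarily small, feasibility is PSPACE-complete, even with no speedups and all waiting bounds equal to one.

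## 1. INTRODUCTION

Cai, Kloks, and Wong [3] considered the cheapest path that meets a deadline $T$ when transit times and costs depend on the time of departure. For arbitrary, zero, and bounded waiting, they gave dynamic programs that run through the integers $0,1,\ldots,T$. They closed by proposing the variant in which transit times may be shortened at a price. Later treatments of waiting policies and speedups also visit every time step [4, 5].

Such algorithms take exponential time when the data are given by their breakpoints, and they do not apply in continuous time. With restricted waiting, neither drawback can be removed in general. Unless arcs are first-in-first-out (FIFO), an early arrival at a vertex need not be better than a late one [14]. For piecewise linear transit times and zero waiting, it is strongly NP-hard just to decide whether the deadline can be met [15]. This also excludes any approximation of the cost, unless P = NP.

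In this article, we show that the variant with speedups is much easier than the rigid problem. Consider a ship that may never stop but can shorten each leg by one percent. Or consider freight that may be stored at each depot for one percent of the duration of the preceding leg. In both cases the earliest arrival time can be found exactly in polynomial time, without any FIFO or continuity assumption. The relevant parameter is the *flexibility* $\delta$: the permitted speedup plus the permitted waiting, as a fraction of the transit time.

We prove three results for positive, piecewise linear transit times. Precise assumptions are in Definitions 1 and 3.

1. Earliest arrival times can be computed with $O(N\log N)$ arithmetic operations, where $N=mK\delta^{-1}\log T$ (Theorem 1). Here $m$ bounds the number of arcs available at one instant, and $K$ is the number of breakpoints.
2. If speedup charges are convex and the flexibility can be had for at most twice the normal cost, the minimum cost can be approximated within $1+\varepsilon$ in time polynomial in the input length, $1/\delta$, and $1/\varepsilon$ (Theorem 2). The deadline, time windows, waiting bounds, and speed limits are all met exactly, and the comparison is with the optimum of the same network.
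3. The dependence on $\delta$ is necessary. The product $mK/\delta$ is essentially optimal under the Strong Exponential Time Hypothesis, SETH (Theorem 3). For unrestricted positive $\delta$, feasibility is PSPACE-complete (Theorem 4). In particular, the bounded waiting problem of [3], posed in continuous time with linear transit times, is not in NP unless NP = PSPACE.

Earlier polynomial results concern other settings. Hassin [11] gave approximation schemes for constant data, and Foschini, Hershberger, and Suri [8] analyzed piecewise linear FIFO networks. He et al. [12] and Omer and Poss [13] minimized travel time with penalties or limits on the total waiting.

Several of our tools have precedents. Propagating intervals of reachable times goes back to Halpern and Priess [9]. That intervals are easier than exact values has been observed for real-time logics [2] and for subset sum [6]. Geometric time grids are used in [7] for approximation, whereas our grid bounds the size of an exact solution. Cost rounding is used as in [11], and the doubling of piecewise linear functions in Section 6 is in the spirit of [8]. The main new ingredients are an invariant on the width of arrival intervals (Lemma 1) and a way of compressing exponentially long paths without changing their arrival times (Lemma 6).

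Section 2 defines the model, and Section 3 proves the invariant. Sections 4 and 5 treat earliest arrival and minimum cost. Section 6 deals with small $\delta$, and Section 7 concludes.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a directed graph with $n$ vertices, none isolated. Loops and parallel arcs are allowed. We are given a source $s$, a sink $y^*$, a deadline $T\ge2$, and a waiting bound $U_x\in[0,\infty]$ for each vertex $x$. Time is real. The data are rational numbers written in binary, and $L$ denotes the input length. Linear functions may have a constant term.

**Definition 1.** *A* service *on an arc $(x,y)$ consists of a closed interval $I\subseteq[0,T]$, linear functions $a,b,c$ on $I$, and a convex, nondecreasing, piecewise linear function $p$ on $[0,\infty)$ with $p(0)=0$. We require $1\le a\le b$ on $I$. Either $c>0$ on $I$, or $c$ and $p$ vanish identically, in which case the service is* free.

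The service is *available* at the times in $I$. A traveler who leaves $x$ at time $u\in I$ chooses a speedup $z\in[0,b(u)-a(u)]$, reaches $y$ at time $u+b(u)-z$, and pays $c(u)+p(z)$. An arc may carry many services, so piecewise linear data and time windows are covered. For positive transit times, the requirement $a\ge1$ only fixes the unit of time.

**Definition 2.** *A* path *starts at $s$ at time $0$ and follows a sequence of services, waiting at most $U_x$ at each visit to a vertex $x$. It is* feasible *if it ends at $y^*$ by time $T$.*

As in the algorithms of [3], vertices may be repeated. We replace an infinite waiting bound by a number that exceeds $T$ and all transit times.

**Definition 3.** *Let $0<\delta\le1$. For a service into $y$, put $z_\delta(u)=\max\{0,\delta b(u)-U_y\}$. The network is $\delta$-*flexible *if $z_\delta(u)\le b(u)-a(u)$ for every service and every $u\in I$. It is* cheaply $\delta$-flexible *if, moreover, $p(z_\delta(u))\le c(u)$.*

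The *breakpoints* are $0$, $T$, and the endpoints of the intervals $I$. Let $K$ be their number, and let $m$ be the largest number of services available at one instant. There are at most $mK$ services.

It is convenient to merge a traversal with the waiting that follows it.

**Definition 4.** *A* plain network *has* links *in place of services. A link on an arc $(x,y)$ consists of a closed interval $I\subseteq[0,T]$, linear functions $f,g$ with $1\le f\le g$ on $I$, and a constant cost $\gamma\ge0$. A* step *on the link starts at a time $u\in I$ and has any duration in $[f(u),g(u)]$. A path starts at $s$ at any time in $[0,U_s]$ and takes steps without waiting. The network has* slack *$\delta$ if $g\ge(1+\delta)f$ on every link.*

Taking $f=a$ and $g=b+U_y$ turns a $\delta$-flexible network into a plain network with slack $\delta$ and the same earliest arrival times.

## 3. ARRIVAL INTERVALS

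Fix a plain network with slack $\delta\le1$. For a link $\sigma$ and a set $A$ of times, let

$$\sigma(A)=\bigcup_{u\in A\cap I}[u+f(u),\,u+g(u)].$$

If $A$ is a closed interval, then $\sigma(A)$ is empty or a closed interval, because it is a projection of a trapezoid. It is computed from the endpoints of $A\cap I$ in $O(1)$ operations.

**Definition 5.** *A* route *is a sequence of links $\sigma_1,\ldots,\sigma_k$ forming a walk from $s$. Its* arrival interval *is $\sigma_k(\cdots\sigma_1([0,U_s])\cdots)$.*

For example, suppose that $U_s=0$ and that a loop at $s$ always takes between 9 and 10 time units. The arrival intervals are $[9k,10k]$, and there are no gaps between them from $k=9$ on. In general, a window may cut an interval down to a point, and falling transit times may contract it. The next lemma shows that neither effect does lasting harm.

Let $\rho(t)$ be the distance from $t$ to the nearest breakpoint. For a closed interval $J$, let $|J|$ be its length and $\rho(J)=\min_{t\in J}\rho(t)$.

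**Lemma 1.** *Every nonempty arrival interval $J$ satisfies $|J|\ge(\delta/3)\rho(J)$.*

*Proof.* Put $\kappa=\delta/3$. We use induction on the route. The claim holds for $[0,U_s]$, which contains a breakpoint. Assume that it holds for $J$, and let $J'=\sigma(J)$ be nonempty.

If $J\cap I$ contains a breakpoint $u$, then $J'\supseteq[u+f(u),u+(1+\delta)f(u)]$. Hence $|J'|\ge\delta f(u)\ge\delta\rho(J')$.

Otherwise, $J$ lies in the interior of $I$ and contains no breakpoint. Then $D=\rho(J)>0$ is attained at an endpoint $u$ of $J$, and

$$\rho(J')\le\rho(u+f(u))\le D+f(u).$$

By induction, there is a $v\in J$ with $|v-u|=\kappa D$. The linear function $f$ is positive on $[u-D,u+D]\subseteq I$, so its slope is at most $f(u)/D$ in absolute value. Thus $|f(v)-f(u)|\le\kappa f(u)$. If $v>u$, then

$$|J'|\ge v+(1+\delta)f(v)-u-f(u)\ge\kappa D+(\delta-\kappa-\delta\kappa)f(u).$$

If $v<u$, then

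$$|J'|\ge u+(1+\delta)f(u)-v-f(v)\ge\kappa D+(\delta-\kappa)f(u).$$

In both cases, $|J'|\ge\kappa(D+f(u))\ge\kappa\rho(J')$. ∎

**Definition 6.** *Let $1/\eta$ be a positive integer. The* grid *$\Gamma(\eta)$ consists of the numbers $\beta\pm j\eta2^i$ that lie in $[0,T]$, where $\beta$ is a breakpoint and $i,j$ are integers with $0\le i\le\log_2T$ and $0\le j\le2/\eta$. A* cell *is the closed interval between two consecutive grid points.*

The grid contains all breakpoints and has $O(K\eta^{-1}\log T)$ points.

**Lemma 2.** *For every cell $C$ and every $t\in C$, we have $|C|\le\eta\max\{1,\rho(t)\}$.*

*Proof.* By continuity, we may assume that $t$ is interior to $C$. Let $\beta$ be the breakpoint nearest to $t$, and choose $i$ with $2^i\le\max\{1,\rho(t)\}<2^{i+1}$. Then $t$ lies between two consecutive numbers $\beta\pm j\eta2^i$ with $j\le2/\eta$. Each of them is a grid point or lies outside $[0,T]$. Hence $|C|\le\eta2^i$. ∎

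**Corollary 1.** *Let $\eta=1/\lceil3/\delta\rceil$. Every arrival interval that meets $[0,T]$ contains a point of $\Gamma(\eta)$. Hence any union of arrival intervals has $O(K\delta^{-1}\log T)$ components in $[0,T]$.*

*Proof.* Otherwise, the interval $J$ lies in the interior of a cell $C$, so $|J|<|C|$. Its route is nonempty, and therefore $|J|\ge\delta$. Lemmas 1 and 2 now give $|J|\ge\eta\max\{1,\rho(J)\}\ge|C|$, a contradiction. ∎

## 4. EARLIEST ARRIVAL TIMES

Let $R(y)$ be the set of times in $[0,T]$ at which a path of the plain network can end at $y$. Put $R_0(s)=[0,U_s]$ and $R_0(y)=\varnothing$ for $y\ne s$. Then

$$R(y)=[0,T]\cap\Big(R_0(y)\cup\bigcup_{\sigma\text{ on }(x,y)}\sigma(R(x))\Big).\tag{1}$$

Every step lasts at least one unit, so (1) determines the sets on $[0,k+1)$ from the sets on $[0,k)$. It therefore has only one solution.

Iterating (1) could take about $T$ rounds. The algorithm in Figure 1 instead sweeps the time axis once. Each vertex holds closed intervals, called *tickets*. A link is *active* while it is available and its tail holds a current ticket. A link that becomes active assumes that it will remain so as long as it is available, and corrects this assumption later.

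> *Algorithm SWEEP*
>
> Give $s$ the ticket $[0,U_s]$.
>
> **For** each endpoint $t\le T$ of a ticket or of an interval $I$, in increasing order, **do**
>
> 1. Record the tickets and the intervals $I$ that begin at $t$.
> 2. **For** each link $\sigma$ that thereby becomes active, set $l_\sigma:=t$ and give its head the ticket $\sigma([t,T])$.
> 3. Record the tickets and the intervals $I$ that end at $t$.
> 4. **For** each link $\sigma$ that thereby ceases to be active, replace its latest ticket by $\sigma([l_\sigma,t])$.

**Fig. 1.** Algorithm SWEEP.

**Lemma 3.** *On termination, $R(y)$ is the union of the tickets of $y$, restricted to $[0,T]$. The algorithm can be implemented with $O(N\log N)$ arithmetic operations, where $N=mK\delta^{-1}\log T$.*

*Proof.* A ticket issued at time $t$ lies in $[t+1,\infty)$. A replacement at time $t$ also changes nothing before $t+1$, because $\sigma([l_\sigma,T])=\sigma([l_\sigma,t])\cup\sigma([t,T])$. It follows by induction that each unit of time contains finitely many events. It also follows that, when the sweep reaches $t$, all tickets already have their final form on $[0,t]$.

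Let $R'(x)$ be the union of the final tickets of $x$ in $[0,T]$. By the preceding observation, the periods of activity of a link out of $x$ are exactly the components of $R'(x)\cap I$. Its final tickets are the images of these components. Thus $R'$ satisfies (1), and $R'=R$.

A component of $R(x)\cap I$ is a component of $R(x)$ or contains an endpoint of $I$. In either case it contains a point of the grid in Corollary 1. Each grid point lies in at most $m$ intervals $I$, so there are $O(N)$ periods of activity in all.

Keep the future events in a binary heap. At each vertex, keep the number of current tickets and a list of the available outgoing links. The list is scanned only when that number becomes or ceases to be zero, and then every link on it changes its status. Each link and each period of activity thus accounts for $O(1)$ heap operations. ∎

Each event time is an input number, or the value of some $u+f(u)$ or $u+g(u)$ at an earlier event time or a breakpoint. All numbers therefore have length polynomial in $L$ and $N$. We obtain

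**Theorem 1.** *In a $\delta$-flexible network, feasibility and all earliest arrival times up to $T$ can be determined exactly with $O(N\log N)$ arithmetic operations, where $N=mK\delta^{-1}\log T$. The bit complexity is polynomial in $L$ and $1/\delta$.*

## 5. MINIMUM COSTS

Exact minimization is NP-hard even for $\delta=1$, since constant data with arbitrary waiting give the constrained shortest path problem [11]. Fix $\varepsilon$ such that $1/\varepsilon$ is a positive integer. We first make the costs constant.

**Lemma 4.** *From a cheaply $\delta$-flexible network one can construct, in time polynomial in $L$ and $1/\varepsilon$, a plain network with slack $\varepsilon\delta$ and the following properties. Each of its feasible paths gives a feasible path of the original network of no greater cost. Each feasible path of the original network gives a feasible path in it whose cost is at most $(1+\varepsilon)^2$ times as large.*

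*Proof.* A free service becomes a link with $f=a$, $g=b+U_y$, and $\gamma=0$.

For any other service, cut $I$ into polynomially many intervals on which $c$ varies by a factor of at most $1+\varepsilon$. Let $\hat c$ and $\hat b$ be the maxima of $c$ and $b$ on one of them. For $j=1,2,\ldots$, let $z_j$ be the largest $z\in[0,\hat b]$ with $\hat c+p(z)\le(1+\varepsilon)^j\hat c$. Stop when $z_j=\hat b$, which happens after polynomially many terms. For each $j$, create a link with

$$f=\max\{a,b-z_j\},\qquad g=b+U_y,\qquad\gamma=(1+\varepsilon)^j\hat c,$$

and split it in two if $f$ is not linear.

By convexity, $p(\varepsilon z_\delta(u))\le\varepsilon\hat c$, so $z_j\ge\varepsilon z_\delta(u)$. Hence $g-f\ge U_y+\varepsilon z_\delta\ge\varepsilon\delta b\ge\varepsilon\delta f$.

A step of duration $\tau$ is realized, at cost at most $\gamma$, by the speedup $\max\{0,b(u)-\tau\}$ and the waiting time $\max\{0,\tau-b(u)\}$. Conversely, a traversal with speedup $z$, together with the subsequent waiting, is a step on the link with the least $j$ for which $z_j\ge z$. For this link, $\gamma\le(1+\varepsilon)(\hat c+p(z))\le(1+\varepsilon)^2(c(u)+p(z))$. ∎

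Call this plain network $\mathcal N$, and write $\theta=\varepsilon\delta$ for its slack. Costs cannot yet be rounded in the usual way. A path may have to circle exponentially many times before a window opens, and the rounding errors would accumulate. We therefore add links that stand for many laps of a cycle.

Let $\eta=1/\lceil100/\theta\rceil$, and let $\Gamma=\Gamma(\eta)$ be the grid of $\mathcal N$. A cell $C=[t_0,t_0+\ell]$ is *long* if $\ell\ge1$. For a long cell, Lemma 2 gives $\rho(u)\ge\ell/\eta$ for all $u\in C$. A link available somewhere in $C$ is therefore available within distance $\ell/\eta$ of $C$, and in particular on $C^+=[t_0,t_0+3\ell]$. Every convex combination $\varphi$ of its functions $f$ and $g$ is positive on its interval, so

$$|\text{slope of }\varphi|\le\eta\varphi(u)/\ell\qquad(u\in C).\tag{2}$$

Let $f^*=\max_{C^+}f$ and $g^*=\min_{C^+}g$. From (2) we get, for $u\in C$,

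$$f^*\le(1+3\eta)f(u),\qquad g^*\ge(1-3\eta)g(u),\qquad g^*\ge(1+\theta/2)f^*.\tag{3}$$

Every duration in $[f^*,g^*]$ is legal at every starting time in $C^+$.

**Definition 7.** *Let $C$ be a long cell, $x$ a vertex, and $\Theta\in[2,T]$ a power of two. Give each link available on $C$ with $f^*\le\Theta/2$ the weight $w=\min\{g^*,\Theta\}$. Among the nonempty closed walks at $x$ with at most $n$ such links, if there are any, let $Y$ minimize $\gamma(Y)/w(Y)$. Let $q$ range over the terms of the sequence $q_1=1$, $q_{i+1}=\lceil(1+\eta)q_i\rceil$ that satisfy $qw(Y)\le2\ell$. For each such $q$, the corresponding* hold *is the link from $x$ to $x$ with interval $C$ and*

$$f=\frac{qw(Y)}{1+\theta/2},\qquad g=qw(Y),\qquad\gamma=q\gamma(Y).$$

A step of duration $\tau$ on a hold is realized in $\mathcal N$, at the same cost, by traversing $Y$ exactly $q$ times. A link of weight $w$ is given the duration $w\tau/(qw(Y))$. This duration lies in $[w/(1+\theta/2),w]\subseteq[f^*,g^*]$, and all starting times lie in $C^+$.

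Each $Y$ is found in polynomial time by binary search on the ratio $r$, using $n$ rounds of the Bellman–Ford recursion with lengths $\gamma-rw$. There are polynomially many holds. Adding them to $\mathcal N$ gives a plain network $\mathcal N^+$ with slack $\theta/2$.

Next we identify the parts of a path that a hold can replace. An *excursion* is a nonempty consecutive part of a path that starts and ends at the same vertex, its *base*, and does not visit the base in between.

**Lemma 5.** *Let $Q$ be a consecutive part of a feasible path, and let $0<\zeta<1$. Then $Q$ can be partitioned into $O(n^2\zeta^{-1}\log(nT))$ single steps and a possibly empty family of excursions, such that each excursion lasts at most $\zeta$ times the total duration $\Delta$ of the excursions.*

*Proof.* A walk through $k$ distinct vertices splits into excursions and at most $k-1$ single steps. Indeed, pass by excursions to the last visit of the first vertex, take one step, and repeat. Split $Q$ in this way.

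While some excursion lasts longer than $\zeta\Delta$, for the current value of $\Delta$, *open* it. This means making its first and last steps single and splitting the walk between them as above. An opening creates at most $n$ single steps.

Define the rank of an excursion as the number of distinct vertices on it. Let $\Psi$ be the sum of rank times duration over the current excursions, so that $\Psi\le n\Delta\le nT$. The excursions created by an opening avoid the old base and hence have smaller rank. Thus an opening decreases $\Psi$ by more than $\zeta\Delta\ge\zeta\Psi/n$. Since $\Psi\ge1$ while an excursion remains, there are at most $1+n\zeta^{-1}\ln(nT)$ openings. ∎

**Lemma 6.** *There is an integer $h=O(|\Gamma|n^3\eta^{-1}\log(nT))$ with the following property. For every feasible path of $\mathcal N$, there is a feasible path of $\mathcal N^+$ that ends at the same time, has at most $h$ steps, and costs at most $1+10\eta$ times as much.*

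*Proof.* At most $|\Gamma|$ steps have a grid point strictly between their start and their end. Every other step lies in a long cell, and the steps in one cell $C$ form a consecutive part $Q$. It suffices to replace each $Q$ by $O(n^3\eta^{-1}\log(nT))$ steps with the same end vertices and end times, within the stated cost factor.

Apply Lemma 5 with $\zeta=\eta/(8n)$. If no excursion remains, keep $Q$. Otherwise, let $\Lambda$ be the total cost of the excursions. Let $Z$ be an excursion with the least ratio $r$ of cost to duration, and let $d$ be its duration. Then $r\le\Lambda/\Delta$ and $d\le\eta\Delta/(8n)$. In particular, $Z$ costs at most $\eta\Lambda$.

We first *collect the time of all excursions in one gap*. For a single step with starting time $u$ and duration $\tau$, choose a convex combination $\varphi$ of $f$ and $g$ with $\varphi(u)=\tau$. The step can be started at any $v\in C$ so as to end at $F(v)=v+\varphi(v)$. By (2), the slope of $F$ differs from 1 by at most $\eta\tau/\ell$. The durations $\tau$ add up to at most $\ell$. Hence any product of slopes of distinct steps, and its reciprocal, lie in $[1-2\eta,1+2\eta]$.

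Delete all excursions. Using the maps $F$, schedule the single steps before $Z$ forward from the start of $Q$, and those after $Z$ backward from the end of $Q$. Each $F$ is increasing and satisfies $F(v)>v$ on $C$. So the former steps move earlier, the latter move later, and all stay within the time span of $Q$.

This leaves a gap, contained in $C$, at the base of $Z$. Each deleted excursion contributes to the gap its own duration, multiplied by a product of slopes or by the reciprocal of such a product. The length of the gap is therefore between $(1-2\eta)\Delta$ and $(1+2\eta)\Delta$.

We now *fill the gap exactly*. The steps of $Z$ decompose into simple cycles, and one of these, $Z_0$, has a ratio of cost to duration at most $r$. Let $x$ be a vertex of $Z_0$. Cut $Z$ at a visit to $x$ and erase the cycles from both pieces. This gives a walk from the base to $x$ and a walk back, with at most $2n$ steps together.

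Place these two walks at the two ends of the gap, giving each link its duration $f^*$. They cost at most $\eta\Lambda$, and by (3) they last at most $(1+3\eta)d\le\eta\Delta$. The time $\Delta'\le\ell$ that remains to be spent at $x$ satisfies

$$(1-3\eta)\Delta\le\Delta'\le(1+2\eta)\Delta.$$

Take the power of two with $4d\le\Theta<8d$, so that $n\Theta\le\eta\Delta$. By (3), a step of $Z_0$ with duration $\tau$ uses a link with $f^*\le\Theta/2$ and $w\ge(1-3\eta)\tau$. Thus the walk $Y$ for $(C,x,\Theta)$ exists, and

$$\frac{\gamma(Y)}{w(Y)}\le\frac{\Lambda}{(1-3\eta)\Delta},\qquad w(Y)\le\eta\Delta.$$

Let $q$ be the first term of the sequence in Definition 7 that is at least $X=\Delta'/w(Y)$. Since $X\ge1/(2\eta)$, we have $q\le(1+\eta)X+1\le(1+3\eta)X$. Consequently,

$$\Delta'\le qw(Y)\le(1+3\eta)\Delta'\le\min\{(1+\theta/2)\Delta',\,2\ell\}.$$

So this hold exists and permits a step of duration exactly $\Delta'$. As $\eta\le1/100$, its cost is at most

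$$\frac{(1+3\eta)(1+2\eta)}{1-3\eta}\Lambda\le(1+9\eta)\Lambda.$$

The excursions have been replaced by at most $2n+1$ steps of total cost at most $(1+10\eta)\Lambda$. ∎

**Lemma 7.** *Suppose that $\mathcal N^+$ has a feasible path with at most $h$ steps, and let $c^*$ be the least cost of such a path. Then a feasible path of cost at most $(1+2\varepsilon)c^*$ can be found in time polynomial in $L$, $1/\delta$, and $1/\varepsilon$.*

*Proof.* For a trial value $X>0$, give each link the rounded cost $k_\sigma=\lfloor\gamma h/(\varepsilon X)\rfloor+1$. Let $R(y,j)$ be the set of times in $[0,T]$ at which a path of rounded cost exactly $j$ can end at $y$. These sets are empty for $j<0$, and $R(y,0)=R_0(y)\cap[0,T]$. For $j\ge1$,

$$R(y,j)=[0,T]\cap\bigcup_{\sigma\text{ on }(x,y)}\sigma\big(R(x,j-k_\sigma)\big).$$

Evaluate this recursion for $j\le h/\varepsilon+h$, storing each set as the list of its components. Corollary 1, applied to $\mathcal N^+$, bounds the length of every list by a polynomial. Each endpoint comes from the data by at most $j$ linear maps, so it has polynomial length.

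Take the least $j$ with $R(y^*,j)\ne\varnothing$, if there is one, and backtrack from an endpoint of this set. Given a time $t$, choose a link and a stored component whose image contains $t$, and then the least starting time in that component from which the link can end at $t$. This time is a stored endpoint, a breakpoint, or a linear function of $t$. The numbers thus stay of polynomial length.

If $X\ge c^*$, a path attaining $c^*$ with at most $h$ steps has rounded cost at most $c^*h/(\varepsilon X)+h$. The path found then costs at most $j\varepsilon X/h\le c^*+\varepsilon X$.

If all links have cost zero, one trial with $X=1$ suffices. Otherwise, let $\gamma_{\min}$ and $\gamma_{\max}$ be the least and greatest positive link costs. Try $X=\gamma_{\min}/2,\gamma_{\min},2\gamma_{\min},\ldots$, up to the first value above $h\gamma_{\max}$, and keep the cheapest path found. If $c^*>0$, some trial has $c^*\le X\le2c^*$. If $c^*=0$, the first trial gives a cost below $\gamma_{\min}$, which must be zero. ∎

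By Lemmas 4 and 6, the instance is infeasible if no trial finds a path. Otherwise, the total loss is a factor $(1+\varepsilon)^2(1+10\eta)(1+2\varepsilon)\le1+13\varepsilon$. After rescaling $\varepsilon$, we have

**Theorem 2.** *Given a cheaply $\delta$-flexible network and $\varepsilon>0$, one can find a feasible path of cost at most $1+\varepsilon$ times the minimum, or determine that no feasible path exists, in time polynomial in $L$, $1/\delta$, and $1/\varepsilon$. The path is given as a list of single traversals and of closed walks with repetition counts.*

**Remark 1.** Lemma 6 preserves the time at which a path ends. With all services made free, the same computation therefore yields a compressed path attaining the earliest arrival time of Theorem 1.

**Remark 2.** Suppose that there are no speedups, that $b$ and $c$ are constant on each service, and that all time data are integers. Rounding every departure time down then preserves feasibility and cost. Theorem 2 thus applies to the discrete bounded waiting problem of [3], with positive transit times and run-length encoded tables, whenever $U_y\ge\delta b$ on every arc into $y$.

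## 6. WHEN FLEXIBILITY IS SMALL

We first consider the running time of SWEEP. We use the direct-OR theorem of Abboud et al. [1]: *Assume SETH, and fix $\lambda,\varepsilon>0$. Given $N$ instances of Subset Sum, each with $O(\log N)$ items and target $O(N^\lambda)$, no algorithm decides in time $O(N^{1+\lambda-\varepsilon})$ whether at least one is solvable.*

**Theorem 3.** *Assume SETH, and fix $\mu,\nu,\varepsilon>0$. Feasibility cannot be decided in time $O(M^{1+\mu+\nu-\varepsilon})$ for networks with $m=\tilde O(M^\mu)$, $K=O(M^\nu)$, $1/\delta=\tilde O(M)$, and $L=\tilde O(M^{\mu+\nu})$. This holds without speedups and with piecewise constant transit times.*

*Proof.* Take $\lceil M^\mu\rceil\lceil M^\nu\rceil$ instances of Subset Sum, each with $k=O(\log M)$ items. We may assume that all items and targets are integers in $[0,M]$. Put $r=k+2$ and $P=r(rM+2)$. Assign each instance its own pair consisting of one of $\lceil M^\mu\rceil$ chains $v_0,\ldots,v_k$ and one of $\lceil M^\nu\rceil$ time slots $[jP,(j+1)P-1]$. Let $T=\lceil M^\nu\rceil P$. Let $U_s=\infty$, and let all other waiting bounds be 1.

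An instance with items $w_1,\ldots,w_k$ and target $w_0$ receives the following free services:

- from $s$ to $v_0$, one available only at time $jP$, with transit time $1+r(M-w_0)$;
- from $v_{i-1}$ to $v_i$, two available throughout the slot, with transit times $1$ and $1+rw_i$;
- from $v_k$ to $y^*$, one available only at time $jP+k+1+rM$, with transit time 1.

A path that enters a chain in some slot cannot remain on it beyond that slot. Its total waiting on the chain is at most $k+1<r$. Hence it can catch the last service exactly when the chosen items add up to $w_0$. The network is $\delta$-flexible for $\delta=1/(1+rM)$, and the other parameters are as stated. Now apply the direct-OR theorem with $\lambda=1/(\mu+\nu)$. ∎

**Remark 3.** The word "cheaply" cannot be dropped from Theorem 2. Apply the construction to one arbitrary instance of Subset Sum, double all times, and forbid waiting. Put $a=b/2$, $c=1$, and $p(z)=Hz$ for a large $H$. This network is $\frac12$-flexible. If the instance is solvable, the optimum is $k+2$. Otherwise, any feasible path needs a total speedup of at least 1 and costs at least $H$. So no constant approximation factor is possible in polynomial time unless P = NP.

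We now let $\delta$ be positive but arbitrarily small. This covers every network with positive waiting bounds.

**Lemma 8.** *For networks that are $\delta$-flexible for some $\delta>0$, feasibility can be decided in polynomial space.*

*Proof.* Pass to the plain network of Section 2, and let $\omega>0$ be the least value of $g-f$ on any link. This number has polynomial length. A *state* $A$ consists of a vertex, an integer $0\le i\le\lceil T/\omega\rceil$, and a sign. For $0\le z\le\omega$, let $A(z)$ be the closed interval between $i\omega$ and $i\omega\pm z$.

Suppose that $t\in[0,T]$ lies in a closed interval $J$ of length at least $\omega$. Then $J$ contains $\omega\lfloor t/\omega\rfloor$ or $\omega\lceil t/\omega\rceil$. Hence $t\in A(z)\subseteq J$ for some $A$ and $z$. The same is true for $J=[0,U_s]$.

For a link $\sigma$, a state $A$ at its tail, and a state $A'$ at its head, consider the function

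$$z\mapsto\max\{z'\in[0,\omega]:A'(z')\subseteq\sigma(A(z))\}.$$

The maximum of the empty set is $-\infty$, and $-\infty$ is mapped to itself. This function is nondecreasing and has $O(1)$ linear pieces. Let $\Phi_0[A,A']$ be the maximum of these functions over all links, together with the identity if $A=A'$. Define

$$\Phi_{k+1}[A,A'']=\max_{A'}\ \Phi_k[A',A'']\circ\Phi_k[A,A'].$$

By monotonicity, $\Phi_k$ is the maximum over all compositions along at most $2^k$ links. A feasible path has at most $T$ steps, so take $k=\lceil\log_2T\rceil$.

The instance is feasible exactly when the following holds for some states $A$ at $s$ and $A'$ at $y^*$: there is a largest $z$ with $A(z)\subseteq[0,U_s]$, the value $z'=\Phi_k[A,A'](z)$ is nonnegative, and $A'(z')$ meets $[0,T]$. Indeed, every interval produced by these functions consists of reachable times. Conversely, every nonempty set $\sigma(A(z))$ has length at least $\omega$. So, by induction, the successive times of a feasible path lie in intervals produced in this way.

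We claim that each table $\Phi_0,\ldots,\Phi_k$ has size $2^{\mathrm{poly}(L)}$. Represent a function by its breakpoints, its values at them, and its linear pieces between them. Let $S=2^{\mathrm{poly}(L)}$ be the number of states, and let $P_j$ bound the number of pieces of an entry of $\Phi_j$. A composition of two such nondecreasing functions has $O(P_j)$ pieces. The upper envelope of $M$ segments has $O(M\log M)$ pieces [10]. Therefore

$$P_{j+1}=O\big(SP_j\log(SP_j)\big),$$

and $\log P_j$ is polynomial in $L$ for $j\le k$.

Every breakpoint in $\Phi_{j+1}$ is an old breakpoint, a preimage of one under an old linear piece, or a crossing of two composed pieces. Each new number thus comes from old ones by $O(1)$ arithmetic operations. Lengths of numbers grow by at most a constant factor per level, and the claim follows.

Given $\Phi_j$, we compute $\Phi_{j+1}$ as follows. Go through the candidate breakpoints in order, evaluate the maximum at and between them, and omit those at which nothing changes. Arithmetic and comparisons on unreduced fractions need only logarithmic space. Hence this computation uses space logarithmic in the table size, which is polynomial in $L$. The table $\Phi_0$ can also be generated in polynomial space. We store no table, but recompute each bit when the next level requests it. The $k+1$ levels together use polynomial space. ∎

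**Lemma 9.** *Feasibility is PSPACE-hard when there are no speedups, all waiting bounds equal 1, and all services but one are available throughout $[0,T]$.*

*Proof.* A *counter program* is a directed graph with distinct initial and final vertices and $k$ integer counters, initially zero. Each arc adds $\pm1$ to one counter or tests one counter for zero. A *run* is a walk from the initial to the final vertex, and it is *valid* if all its tests succeed.

Such a program simulates a polynomial space machine with one counter for each binary tape cell. To read $v$ and write $v'$, it subtracts $v$, tests, and adds $v'$. It is therefore PSPACE-hard to decide whether a valid run exists. We may assume that we are given a number $S$ in binary such that, if there is a valid run, there is one with at most $S$ arcs.

Our network will record, in certain digits of the current time, the sums of the squares of the tested values. Put

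$$e_j=(k+1)(10k^3+2kj^2+j)\quad(1\le j\le k),\qquad H=2e_k+k.$$

Then $e_k<2e_1$ and $3e_1\ge H+3$. Moreover, $e_i+e_l=2e_j$ forces $i=l=j$. Indeed, division by $k+1$ and reduction modulo $2k$ give $i+l=2j$, and then $i^2+l^2=2j^2$. Call the exponents $2e_j+j$ *critical*.

Let $T=2S+2$ and $W=10T^3$, and let $q$ be least with $2^q>2W$. Put

$$M=100T^4(H+1)q,\qquad\xi=1/M,\qquad U=\xi^{H+3}.$$

We describe a network of free services with all waiting bounds equal to $U$ and all transit times at least $U$. Measuring time in units of $U$ then gives the stated form. All numbers have polynomial length. The network has three parts.

*The program.* For an arc that adds $\pm1$ to counter $j$, put $\lambda=\pm\xi^{e_j}$ and $d=1$. For a test of counter $j$, put $\lambda=0$ and $d=1+\xi^j$. Reverse the arc and give it the transit time

$$b(u)=(\lambda+\lambda^2/2)u+2d,$$

which is at least 1 on $[0,T]$. The source is the final vertex of the program.

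*The chain.* A chain of stages begins at the initial vertex of the program. It has one stage for each noncritical $e\in\{0,\ldots,H\}$ and each $0\le i<q$. That stage consists of two parallel arcs with transit times $U$ and $U+2^i\xi^e$.

*The exit.* An arc with transit time 1 leads from the end of the chain to $y^*$. It is available only within distance $\xi^H/4$ of

$$t^*=2S+W\sum_{\substack{1\le e\le H\\ e\text{ noncritical}}}\xi^e.$$

Consider a path that reaches the end of the chain by time $T$. Its first part is the reversal of a run with $r\le T$ arcs. Number these arcs in the order of the run. Without waiting, this part would end at time

$$\sum_{i=1}^r2d_i\prod_{l<i}(1+\lambda_l+\lambda_l^2/2).\tag{4}$$

Let $x_{ij}$ be the value of counter $j$ before arc $i$, and put $Y_i=\sum_{l<i}\lambda_l=\sum_jx_{ij}\xi^{e_j}$. The $i$th product in (4) equals $1+Y_i+Y_i^2/2$ plus terms of degree at least three in the $\lambda_l$. With $A=T\xi^{e_1}\le1$, the absolute values of these terms add up to at most $\exp(A)-1-A-A^2/2\le A^3\le T^3U$. So (4) is within $4T^4U$ of

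$$P=\sum_{i=1}^rd_i(2+2Y_i+Y_i^2).$$

Expand $P$ formally as $\sum_{e=0}^HP_e\xi^e$. The $P_e$ are integers, $P_0=2r$, and $|P_e|\le2T(2+2T+T^2)\le W$. All $e_j$ are multiples of $k+1$, so only tests of counter $j$ contribute to the exponent $2e_j+j$. By the properties of the $e_j$ noted above,

$$P_{2e_j+j}=\sum_{i:\ \text{arc }i\text{ tests counter }j}x_{ij}^2.$$

Hence the run is valid exactly when all critical coefficients of $P$ vanish.

Waiting in the first part adds at most $3(T+1)U$, since each waiting time is multiplied by at most $\exp(A)<3$. The chain adds $Q=\sum Q_e\xi^e$, where $e$ runs over the noncritical exponents and the integers $Q_e\in[0,2^q)$ can be chosen freely. Its waiting times and its terms $U$ add at most $2(H+1)qU$. All these errors together are at most $MU\le\xi^H/4$. Thus the path leaves the chain within $\xi^H/4$ of $P+Q$.

Suppose that the path is feasible. Then $|P+Q-t^*|\le\xi^H/2$. Since $M^H(P+Q-t^*)$ is an integer, it is zero. The coefficients of $P+Q-t^*$ are integers of absolute value at most $6W<M$. They must all vanish, because the nonzero one with the highest exponent would be divisible by $M$. In particular, the critical coefficients of $P$ vanish, and the run is valid.

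Conversely, take a valid run with $r\le S$ and follow its reversal without waiting. Each intermediate time is a sum of at most $S$ terms like those in (4), so it lies between 0 and $2S(1+\xi)\exp(A)\le T$. On the chain, choose $Q_0=2S-2r$, and $Q_e=W-P_e$ for the other noncritical $e$. Then $P+Q=t^*$, so the exit is available. The sink is reached by time $t^*+\xi^H/4+1\le T$. ∎

Lemmas 8 and 9 together give

**Theorem 4.** *Feasibility is PSPACE-complete for networks that are $\delta$-flexible for some $\delta>0$. It remains so when there are no speedups and all waiting bounds equal 1.*

## 7. CONCLUSIONS

For positive piecewise linear transit times, the difficulty of meeting a deadline under restricted waiting is governed by the flexibility $\delta$, and only logarithmically by the horizon. If $1/\delta$ is polynomially bounded, earliest arrival times are computable exactly in polynomial time. If the flexibility is also cheap, the speedup problem proposed in [3], with costs as in Definition 1, has a fully polynomial approximation scheme under all three waiting policies. If $\delta$ is merely positive, feasibility is PSPACE-complete.

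Two questions remain. The polynomial in Theorem 2 has high degree, and it would be useful to bring it close to the bound of Theorem 1. We have also excluded transit times that fall to zero. Near such a point a path can take arbitrarily many steps in bounded time, and the grid of Section 3 would no longer be finite.

## REFERENCES

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, SETH-based lower bounds for Subset Sum and bicriteria path. *ACM Trans. Algorithms* **18** (2022), Article 6.

[2] R. Alur, T. Feder, and T. A. Henzinger, The benefits of relaxing punctuality. *J. ACM* **43** (1996) 116–146.

[3] X. Cai, T. Kloks, and C. K. Wong, Time-varying shortest path problems with constraints. *Networks* **29** (1997) 141–149.

[4] X. Cai, D. Sha, and C. K. Wong, *Time-Varying Network Optimization*, Springer, New York (2007).

[5] B. C. Dean, Algorithms for minimum-cost paths in time-dependent networks with waiting policies. *Networks* **44** (2004) 41–46.

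[6] R. Diao, Y.-F. Liu, and Y.-H. Dai, A new fully polynomial time approximation scheme for the interval subset sum problem. *J. Global Optim.* **68** (2017) 749–775.

[7] L. Fleischer and M. Skutella, Quickest flows over time. *SIAM J. Comput.* **36** (2007) 1600–1630.

[8] L. Foschini, J. Hershberger, and S. Suri, On the complexity of time-dependent shortest paths. *Algorithmica* **68** (2014) 1075–1097.

[9] J. Halpern and I. Priess, Shortest path with time constraints on movement and parking. *Networks* **4** (1974) 241–253.

[10] S. Hart and M. Sharir, Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica* **6** (1986) 151–177.

[11] R. Hassin, Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* **17** (1992) 36–42.

[12] E. He, N. Boland, G. Nemhauser, and M. Savelsbergh, Time-dependent shortest path problems with penalties and limits on waiting. *INFORMS J. Comput.* **33** (2021) 997–1014.

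[13] J. Omer and M. Poss, A polynomial algorithm for minimizing travel time in consistent time-dependent networks with waits. *Networks* **77** (2021) 421–434.

[14] A. Orda and R. Rom, Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *J. ACM* **37** (1990) 607–625.

[15] T. Zeitz, NP-hardness of shortest path problems in networks with non-FIFO time-dependent travel times. *Inform. Process. Lett.* **179** (2023) 106287.
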